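\documentclass[a4paper, 10pt]{ieeeconf}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cKi}{\mathcal{K}_\infty}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\Rnn}{\mathbb{R}_{\geq 0}}
\newcommand{\Rp}{\mathbb{R}_{>0}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{\LARGE \bf
Deriving stage costs with asymptotically minimal worst-case horizon for model predictive control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stage cost for infinite horizon optimal control can be derived from nothing more than a global $\cKL$ controllability bound and a bound on the inputs. We determine when the same data yield a stage cost for which model predictive control without terminal conditions asymptotically stabilizes every system obeying these bounds, and how short the horizon can be made. The stage cost may be any function of the state and input measures that is of class $\cKi$ in the former when the latter vanishes. Such a design exists if and only if an explicit quantity, the recovery time of the $\cKL$ bound, is finite, and a horizon proportional to this time then suffices. For the exponential bound $C\lambda^n s$, the shortest horizon over all these stage costs is $(13/3+o(1))c$ as $c=\ln C/\ln(1/\lambda)\to\infty$. This is achieved by an explicit staircase-shaped cost. In contrast, powers of the state measure need a horizon of at least $(1-o(1))c\ln c$, and convex functions of it need at least $C\lambda$.
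\end{abstract}

\section{INTRODUCTION} \label{sec.intro}
In model predictive control (MPC) without terminal conditions, the designer chooses only a stage cost and a horizon. A systematic way to choose the former is given in \cite[Section~4.1]{GP17} and was extended by Fiedler and Trimpe \cite{FT22}. From the comparison functions in an asymptotic controllability assumption, it produces a stage cost $q(\sigma(x))+r(\rho(u))$ with a uniformly bounded value function, where $\sigma$ and $\rho$ measure the state and the input. No other information on the system is used. For MPC, however, such a bound is only known to give semiglobal practical stability, cf.\ \cite{GMTT05}, \cite[Theorem~6.37]{GP17}. This leaves open whether a stage cost derived from controllability can give asymptotic stability with one finite horizon, and which stage cost needs the shortest horizon.

Asymptotic stability is usually deduced from a linear bound on the value function in terms of the stage cost. If the constant in this bound is $\gamma$, then a horizon of order $\gamma\ln\gamma$ suffices, and tight conditions in terms of such linear bounds are available \cite{TMT06,G09,GPSW10,KZG23}. Guidelines for tuning the cost have been derived from these conditions \cite{G09}. Quadratic costs can fail for every horizon \cite{MW17}, and suitable alternatives have been constructed from homogeneous approximations \cite{CGW20} and for nonholonomic systems \cite{K26}. Short horizons can also be obtained by changing the scheme, for example through increasing weights \cite{A17} or contractive constraints \cite{NGGW20}. To our knowledge, the minimal horizon over all stage costs that can be derived from a controllability bound has not been determined.

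We study this problem in the setting of \cite{FT22}. A design consists of a horizon and a stage cost $L(\sigma(x),\rho(u))$ with $L(\cdot,0)\in\cKi$. It has to work for every system that obeys a given global state bound $\beta\in\cKL$ and a given input bound. We prove the following.
\begin{enumerate}
\item A stabilizing design exists if and only if the recovery time $\tau$ of $\beta$, see Definition~\ref{def.recovery}, is finite. The shortest horizon lies between $\sqrt{2\tau}$ and $9\tau+1$.
\item For $\beta(s,n)=C\lambda^ns$, the shortest horizon is
\begin{equation*}
\Big(\frac{13}{3}+o(1)\Big)c \quad\text{as}\quad c=\frac{\ln C}{\ln(1/\lambda)}\to\infty .
\end{equation*}
\item For the same $\beta$, power functions $L(s,0)=s^p$ need a horizon of at least $(1-o(1))c\ln c$, whatever the exponent. Convex functions $L(\cdot,0)$ need at least $C\lambda$, which for fixed $\lambda$ is exponential in $c$.
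\end{enumerate}
The number $c$ is the time after which the exponential bound first guarantees a decrease of the state measure. With the right stage cost, a constant multiple of this time is therefore enough. The cost that achieves the best constant has the shape of a staircase.

\textbf{Outline} Section~\ref{sec.preliminaries} fixes the notation, and Section~\ref{sec.controllability} formulates the design problem. The stage costs are constructed in Section~\ref{sec.stagecosts}. Section~\ref{sec.converse} contains the lower bounds, including the optimality of the constant $13/3$. Open questions are collected in Section~\ref{sec.conclusion}.

\section{PRELIMINARIES} \label{sec.preliminaries}
Following \cite{FT22}, a \emph{system} consists of nonempty sets $X$ and $U$, dynamics $x_+=f(x,u)$, a state measure $\sigma:X\to\Rnn$ and an input measure $\rho:U\to\Rnn$. We write $\phi(n;x,u)$ for the state reached from $x$ after $n$ steps of the input sequence $u$. Given a stage cost $\ell:X\times U\to\Rnn$, let
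\begin{equation*}
J_N(x,u)=\sum_{n=0}^{N-1}\ell(\phi(n;x,u),u(n))
\end{equation*}
and $V_N(x)=\inf_u J_N(x,u)$. An \emph{MPC trajectory} with horizon $N\geq2$ is a sequence $(x_n,u_n)_{n\geq 0}$ such that $x_{n+1}=f(x_n,u_n)$ and $u_n$ is the first element of a minimizer of $J_N(x_n,\cdot)$. We do not discuss the existence of minimizers. The positive results hold for every MPC trajectory, and in the counterexamples $U$ is finite.

The class $\cKi$ consists of the increasing homeomorphisms of $\Rnn$. A continuous function $\beta:\Rnn^2\to\Rnn$ is of class $\cKL$ if $\beta(\cdot,n)\in\cKi$ for all $n$ and $\beta(s,\cdot)$ decreases strictly to zero for all $s>0$. We put $y_+=\max\{y,0\}$ for $y\in\mathbb{R}$.

\section{CONTROLLABILITY BOUNDS AND RECOVERY TIME} \label{sec.controllability}
Throughout, $\kappa\in\cKi$ and $\beta\in\cKL$ with $\beta(\cdot,0)\geq\id$. We abbreviate $b_n=\beta(\cdot,n)$.
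\begin{definition} \label{def.class}
The class $\Sigma(\beta,\kappa)$ consists of the systems in which every $x\in X$ admits an input sequence $u_x$ such that, for all $n\geq0$,
\begin{equation*}
\sigma(\phi(n;x,u_x))\leq b_n(\sigma(x)),\quad \rho(u_x(n))\leq\kappa(\sigma(x)).
\end{equation*}
\end{definition}
\begin{remark}
The bounded energy condition $\sum_n\eta(\rho(u_x(n)))\leq\gamma(\sigma(x))$ of \cite{FT22}, where $\eta,\gamma\in\cKi$, implies our input bound with $\kappa=\eta^{-1}\circ\gamma$. Our counterexamples have $\rho=0$. Hence all results below also hold if the input bound is replaced by that condition, or by uniformly vanishing controls.
\end{remark}
\begin{definition} \label{def.design}
A \emph{design} is a pair $(L,N)$ of a function $L:\Rnn^2\to\Rnn$ with $L(\cdot,0)\in\cKi$ and a horizon $N\geq2$. It equips each system with the stage cost $\ell(x,u)=L(\sigma(x),\rho(u))$. The design is \emph{stabilizing} for $(\beta,\kappa)$ if there is $\tilde\beta\in\cKL$ such that every MPC trajectory of every system in $\Sigma(\beta,\kappa)$ satisfies
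\begin{equation*}
\sigma(x_n)\leq\tilde\beta(\sigma(x_0),n)\quad\forall n\geq0 .
\end{equation*}
We denote by $N^*(\beta,\kappa)$ the least horizon of a stabilizing design, with $N^*=\infty$ if there is none.
\end{definition}
Note that $L$ may contain interaction terms. The next quantity is the time needed to get so close to the target that the following overshoot stays below the initial level.
\begin{definition} \label{def.recovery}
For $n\geq0$, let $d_n\in\cKi$ be the pointwise minimum of $\id$ and all compositions $b_{n_k}\circ\dots\circ b_{n_1}$ with integers $n_i\geq1$ and $n_1+\dots+n_k\leq n$. The \emph{recovery time} of $\beta$ is
\begin{equation*}
\tau(\beta)=\inf\{n\geq1 \mid b_1(d_{n-1}(s))<s\ \ \forall s>0\}.
\end{equation*}
\end{definition}
Clearly $d_{n+m}\leq d_n\circ d_m$.
\begin{example} \label{ex.recovery}
\emph{1)} The \emph{exponential bound} is
\begin{equation} \label{eq.exp}
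\beta(s,n)=C\lambda^ns=\lambda^{n-c}s,\qquad c=\frac{\ln C}{\ln(1/\lambda)},
\end{equation}
where $C>1$ and $0<\lambda<1$. If $c\geq1$, then $\tau=\lfloor2c\rfloor+1$.

\emph{2)} Suppose that every $x$ can be steered to $\{\sigma=0\}$ in $m\geq 1$ steps and kept there, with $\sigma\leq a(\sigma(x))$ and $\rho\leq\kappa(\sigma(x))$ throughout. Here $a\in\cKi$ with $a\geq\id$ is arbitrary. We may take $b_n=(1+2^{-n})a$ for $n<m$ and $b_n(s)=2^{-n}a^{-1}(s/2)$ for $n\geq m$, interpolated linearly in $n$. Then $b_1(b_m(s))<s$ for $s>0$, so $\tau\leq m+1$.

\emph{3)} Let $b_1(s)=\max\{s,\sqrt s\}$ and $b_n(s)=2^{-n}s$ for $n\geq2$. Then $b_1(d_n(s))\geq\sqrt{2^{-n}s}>s$ for small $s$. Hence $\tau=\infty$, although the state measure can be divided by four in two steps.
\end{example}

\section{DERIVING STAGE COSTS FOR SHORT HORIZONS} \label{sec.stagecosts}
We begin with exponential bounds. After increasing $C$, we may assume that $c$ is an integer.
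\begin{theorem} \label{thm.staircase}
Let $\beta$ be given by \eqref{eq.exp} with $c\in\mathbb{N}_+$. Put $\epsilon=1/(30c)$ and $\theta=1+\epsilon$. Let $q\in\cKi$ satisfy, for all $k\in\mathbb{Z}$,
\begin{equation} \label{eq.plateau}
\theta^k\leq q(\lambda^{-t})\leq(1+\epsilon^2)\theta^k\ \text{ if }\ (k-1)c+1\leq t\leq kc .
\end{equation}
Let $N\geq\frac{13}{3}c+1$ and $0\leq r\leq\frac{\epsilon^2}{N}\,q\circ\kappa^{-1}$. Then for the stage cost $\ell(x,u)=q(\sigma(x))+r(\rho(u))$, every MPC trajectory of every system in $\Sigma(\beta,\kappa)$ satisfies
\begin{equation} \label{eq.decrease}
V_N(x_{n+1})\leq V_N(x_n)-\frac{\ell(x_n,u_n)}{60c+2}.
\end{equation}
The design is stabilizing, and $\tilde\beta$ can be chosen exponential.
\end{theorem}
Since $1+\epsilon^2<\theta$, a function $q$ with \eqref{eq.plateau} can be obtained by piecewise linear interpolation.

\begin{proof}
Let $M=N-1$. We call $t$ the \emph{level} of $s=\lambda^{-t}$, and give $s=0$ the level $-\infty$. Using $u_x$, we get for $s=\sigma(x)$ and $1\leq j\leq M$
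\begin{equation} \label{eq.valuebound}
\begin{split}
V_{j+1}(x)&\leq q(s)+E_j(s),\\
E_j(s)&:=\epsilon^2q(s)+\sum_{n=1}^jq(\lambda^{n-c}s).
\end{split}
\end{equation}

\textbf{Step 1} We estimate $E_j$. By \eqref{eq.plateau}, for $|k|\leq2$ the value of $q$ at any level $\leq kc$ is at most
\begin{equation*}
(1+\epsilon^2)\theta^k\leq1+k\epsilon+4\epsilon^2 .
\end{equation*}
This is less than $1$ if $k<0$, and always less than $2$. If $s$ has level $t\leq kc+1$, then the first $c$ arguments in the sum in \eqref{eq.valuebound} have level $\leq(k+1)c$, the next $c$ have level $\leq kc$, and so on. We apply this with $k=-1,0,1$. Since $(12c+2)\epsilon^2\leq\epsilon/2$, the first two cases give
\begin{align}
E_j(s)&\leq j+\epsilon/2 &&\text{if } t\leq1-c, \label{eq.Ea}\\
E_j(s)&\leq j+\epsilon/2 &&\text{if } t\leq1,\ j\geq3c. \label{eq.Eb}
\end{align}
If $t\leq c+1$, then the coefficients of $\epsilon$ in the bound for $E_M$ add up to $2c+c+0-c-2(M-4c)$, so
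\begin{equation} \label{eq.Ec}
E_M(s)\leq M+(10c-2M)\epsilon+(4M+2)\epsilon^2 .
\end{equation}

\textbf{Step 2} Consider an optimal open-loop trajectory $z_0,\dots,z_M$ with stage costs $\ell_0,\dots,\ell_M$, and put $s_n=\sigma(z_n)$. If $s_0=0$, then $V_N(z_0)=0$, so $\ell_0=s_1=V_N(z_1)=0$ and \eqref{eq.decrease} holds. Let $s_0>0$. Multiplying $\sigma$ by $\lambda^{kc}$ and all costs by $\theta^{-k}$ preserves \eqref{eq.plateau} and \eqref{eq.valuebound}. We may thus assume that the level of $s_0$ lies in $(1,c+1]$, so that $\ell_0\geq\theta$. Define
\begin{equation*}
S_j=V_N(z_1)-\sum_{n=1}^{N-j}\ell_n,\qquad 1\leq j\leq N .
\end{equation*}
As in \cite{G09} and \cite[Lemma~3.3]{GPSW10}, we bound $V_N(z_1)$ by following the trajectory up to $z_{N-j}$ and applying \eqref{eq.valuebound} there. Since $\ell_{N-j}\geq q(s_{N-j})$, this yields
\begin{equation} \label{eq.tail}
S_j\leq E_j(s_{N-j}),\qquad 1\leq j\leq M .
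\end{equation}

\textbf{Step 3} We claim that $S_1\leq1+\epsilon/2$. Suppose not. If $j\leq M$ and $S_j>j+\epsilon/2$, then by \eqref{eq.Ea} and \eqref{eq.tail} the level of $s_{N-j}$ exceeds $1-c$. Hence $\ell_{N-j}\geq1$ and $S_{j+1}=S_j+\ell_{N-j}>j+1+\epsilon/2$. By induction, these inequalities hold for all $j\leq M$. Now \eqref{eq.Eb} shows in the same way that $\ell_{N-j}\geq\theta$ for $3c\leq j\leq M$. Together with \eqref{eq.valuebound} at $z_0$, we obtain
\begin{equation*}
M+(M-3c+1)\epsilon\leq\sum_{n=1}^M\ell_n\leq E_M(s_0).
\end{equation*}
By \eqref{eq.Ec}, this implies $(3-4\epsilon)M+1\leq13c+2\epsilon$. As $M\geq13c/3$, the left side is at least $13c+19/45$, whereas the right side is at most $13c+1/15$. This proves the claim.

Since $\ell_0\geq1+\epsilon$, it follows that
\begin{equation*}
V_N(z_1)-V_N(z_0)=S_1-\ell_0\leq-\frac{\epsilon\,\ell_0}{2(1+\epsilon)},
\end{equation*}
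which is \eqref{eq.decrease}. Finally, \eqref{eq.plateau} gives
\begin{equation} \label{eq.nearpower}
\theta^{-1}s^p\leq q(s)\leq\theta^2s^p,\qquad p=\ln\theta/\ln C .
\end{equation}
Thus $q\circ\sigma\leq V_N\leq\Gamma\, q\circ\sigma$, where $\Gamma$ depends only on $c$ and $N$. By \eqref{eq.decrease}, $V_N(x_n)$ decays geometrically, and \eqref{eq.nearpower} turns this into an exponential bound on $\sigma(x_n)$.
\end{proof}
\begin{remark}
Each plateau in \eqref{eq.plateau} is as wide as the overshoot. From the lower end of a plateau, the system can therefore be steered towards the target at almost no increase in the stage cost. This is the content of \eqref{eq.Ea}, and it is lost if one only retains a linear bound on the value function. The short horizon has a price: $q$ is not convex, $r$ is small, and the proof gives a closed-loop overshoot constant much larger than $C$.
\end{remark}
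Every bound with finite recovery time can be reduced to the exponential case by changing the state measure. Rescalings of this kind appear in \cite{GSW99} and, for a scalar example in MPC, in \cite[Section~5]{GPSW10}.
\begin{theorem} \label{thm.general}
If $\tau=\tau(\beta)<\infty$ and $N\geq\frac{26}{3}\tau+1$, then there are $q,r\in\cKi$ such that the stage cost $q(\sigma(x))+r(\rho(u))$ with horizon $N$ is stabilizing for $(\beta,\kappa)$.
\end{theorem}
\begin{proof}
Let $d=d_\tau$. Both $d$ and $b_1\circ d$ are bounded by $b_1\circ d_{\tau-1}$. Hence $d(s)<s$ for $s>0$, and $b_1\leq d^{-1}$. The iterates $d^k(1)$ tend to $0$ as $k\to\infty$ and to $\infty$ as $k\to-\infty$. Any increasing homeomorphism $[d(1),1]\to[1/2,1]$ thus extends to a solution $\chi\in\cKi$ of Schr\"oder's equation $\chi\circ d=\chi/2$.

Take a system in $\Sigma(\beta,\kappa)$, a number $s>0$ and a state $x$ with $\sigma(x)\leq s$. Write $d(s)=b_{n_k}\circ\dots\circ b_{n_1}(s)$ with $n_1+\dots+n_k\leq\tau$ and $k$ minimal. Then $k\geq1$, and each factor decreases its argument, since otherwise it could be deleted. Apply $u_x$ for $n_1$ steps, then the sequence belonging to the new state for $n_2$ steps, and so on. This block of at most $\tau$ steps ends in a state with $\sigma\leq d(s)$. During the block we have $\sigma\leq d^{-1}(s)$ and $\rho\leq\kappa(s)$.

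Start with $s=\sigma(x)$ and concatenate the blocks for $s,d(s),d^2(s),\dots$. At least $n/\tau-1$ blocks precede the one containing step $n$, so the resulting input $u$ satisfies
\begin{equation*}
\chi(\sigma(\phi(n;x,u)))\leq2^{2-n/\tau}\chi(\sigma(x)).
\end{equation*}
If $\sigma(x)=0$, then $u_x$ itself has this property. With the state measure $\chi\circ\sigma$, the system therefore obeys \eqref{eq.exp} with $\lambda=2^{-1/\tau}$ and $c=2\tau$, and the input bound $\kappa\circ\chi^{-1}$. Since $\chi$ depends only on $\beta$, Theorem~\ref{thm.staircase} gives the result.
\end{proof}
By Example~\ref{ex.recovery}, this covers all systems that are controllable to $\{\sigma=0\}$ in a fixed number of steps with $\cKi$ bounds on states and inputs. No homogeneity is required.

\section{CONVERSE RESULTS} \label{sec.converse}
Fix a design $(L,N)$, and put $q=L(\cdot,0)$ and $M=N-1$. A \emph{restart sequence} from $s$ is a sequence of the form
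\begin{equation*}
b_1(s),\dots,b_{n_1}(s),\ b_1(s'),\dots,b_{n_2}(s'),\ b_1(s''),\dots
\end{equation*}
with $s'=b_{n_1}(s)$, $s''=b_{n_2}(s')$, and so on. Let $G_j(s)$ be the smallest sum of the values of $q$ along a restart sequence of length $j$ from $s$, and let $G_0=0$. For $j\geq1$, both $G_j$ and
\begin{equation*}
T_j=(q+G_{j-1})^{-1}\circ G_j
\end{equation*}
belong to $\cKi$, and $T_1=b_1$. We call $s_0,\dots,s_M>0$ a \emph{chain} if
\begin{equation} \label{eq.chain}
\sum_{k=0}^{j-1}q(s_k)\leq G_j(s_j),\qquad 1\leq j\leq M .
\end{equation}
If $s_{j-1}=T_j(s_j)$ for $1\leq j\leq J$, then induction shows that \eqref{eq.chain} holds with equality for $j\leq J$.

All lower bounds rest on the following lemma. It is a nonlinear counterpart of the tightness result \cite[Theorem~5.3]{G09}, where the idea of building a system around a worst-case sequence is used.
\begin{lemma} \label{lem.chain}
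If $(L,N)$ is stabilizing for $(\beta,\kappa)$, then every chain satisfies $s_0<s_M$. In particular, no constant sequence is a chain, and
\begin{equation} \label{eq.smallgain}
T_1\circ\dots\circ T_M(s)<s\qquad\forall s>0 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that a chain has $s_0\geq s_M$. Let $X=(\Rp\times\mathbb{N}_+)\cup\{z_1,\dots,z_M\}$, $U=\{0,1,2\}$, $\rho=0$, $\sigma(s,n)=b_n(s)$ and $\sigma(z_j)=s_j$. Set
\begin{gather*}
f((s,n),1)=(s,n+1),\qquad f(z_M,0)=z_M,\\
f(z_j,1)=z_{j-1}\quad(j\geq2),
\end{gather*}
and $f(x,u)=(\sigma(x),1)$ in all other cases. The input $(2,1,1,\dots)$ shows that this system belongs to $\Sigma(\beta,\kappa)$.

Start at $z_M$. If the first input is not $0$, then the predicted trajectory visits $z_M,\dots,z_j$ for some $j\geq1$. The measures of its remaining $j$ states form a restart sequence from $s_j$. By \eqref{eq.chain}, its cost is at least $\sum_{k=0}^Mq(s_k)$. The input $(0,1,\dots,1)$ costs $q(s_M)+\sum_{k=1}^Mq(s_k)$, which is no larger. Hence some minimizer starts with $0$, and all do if $s_0>s_M$. Staying at $z_M$ forever is thus an MPC trajectory, a contradiction.
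\end{proof}
\begin{theorem} \label{thm.iff}
A stabilizing design for $(\beta,\kappa)$ exists if and only if $\tau=\tau(\beta)<\infty$. In this case
\begin{equation*}
\sqrt{2\tau}\leq N^*(\beta,\kappa)\leq9\tau+1 .
\end{equation*}
\end{theorem}
\begin{proof}
Sufficiency and the upper bound follow from Theorem~\ref{thm.general}. Let $(L,N)$ be stabilizing. The last term of a restart sequence of length $j$ from $s$ is at least $d_j(s)$, and $d_j(s)\leq s$. Hence
\begin{equation*}
G_j(s)\geq G_{j-1}(s)+q(d_j(s))\geq(q+G_{j-1})(d_j(s)),
\end{equation*}
that is, $T_j\geq d_j$. With $n=M(M+1)/2$, \eqref{eq.smallgain} gives
\begin{equation*}
s>b_1\circ d_2\circ\dots\circ d_M(s)\geq b_1(d_{n-1}(s))
\end{equation*}
for all $s>0$. Therefore $\tau\leq n\leq N^2/2$.
\end{proof}
For the bound in Example~\ref{ex.recovery}, item 3), with bounded energy controls, the method of \cite{FT22} thus gives uniform cost controllability, but no design is stabilizing.

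For the rest of this section, $\beta$ is the exponential bound \eqref{eq.exp}. Restarting then only increases the terms, so
\begin{equation*}
G_j(s)=\sum_{n=1}^jq(C\lambda^ns).
\end{equation*}
Since constant sequences are not chains, a stabilizing design has the following property:
\begin{equation} \label{eq.constant}
\forall s>0\ \ \exists j\leq M:\quad G_j(s)<j\,q(s).
\end{equation}
Any such $j$ exceeds $c$, so $M>c$. We first show that the customary stage costs cannot match Theorem~\ref{thm.staircase}.
\begin{proposition} \label{prop.power}
Let $(L,N)$ be stabilizing for the bound \eqref{eq.exp}.
\begin{enumerate}
\item If $q$ is convex, then $N>C\lambda$.
\item If $q(s)=s^p$ with $p>0$, then $N>(C\lambda)^p$. Moreover, $N\geq(1-o(1))c\ln c$ as $c\to\infty$, uniformly in $p$ and $\lambda$.
\end{enumerate}
\end{proposition}
\begin{proof}
For convex $q$, \eqref{eq.constant} and Jensen's inequality give $\sum_{n=1}^jC\lambda^n<j$. For $q(s)=s^p$, \eqref{eq.constant} gives $(C\lambda)^p<j$ directly.

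For the last assertion, we may assume $c<M\leq c\ln c$. Then $H:=\sum_{j=1}^M1/j=\ln c+O(\ln\ln c)$. Put $z=p\ln C$, $\Lambda=e^{-z/c}$, $g_j(y)=e^y\sum_{n=1}^j\Lambda^n$ and
\begin{equation*}
\Theta(y)=\ln g_M(y)-\sum_{j=1}^{M-1}\ln\big(1+1/g_j(y)\big).
\end{equation*}
The map $T_j$ multiplies $q$ by $g_j(z)/(1+g_{j-1}(z))$. So \eqref{eq.smallgain} says $\Theta(z)<0$, which agrees with the criterion of \cite[Theorem~5.4]{GPSW10}.

Let first $z\leq(\ln c)^{-1/2}$. We have $\Theta(0)=-zM/c$, and for $0\leq y\leq z$
\begin{equation*}
\Theta'(y)=1+\sum_{j=1}^{M-1}\frac{1}{1+g_j(y)}\geq e^{-z}H .
\end{equation*}
Hence $M>ce^{-z}H$, as required. Let now $z>(\ln c)^{-1/2}$. We have $g_M(z)\geq\lfloor c\rfloor$. From $y/(1-e^{-y})\leq1+y$ we get $1/g_j(z)\leq e^{-z(1-1/c)}(1/j+z/c)$. Thus $\Theta(z)<0$ implies
\begin{equation*}
\big(1+z(1-1/c)\big)\ln\lfloor c\rfloor<H+zM/c ,
\end{equation*}
and so $M>(c-1)\ln\lfloor c\rfloor-O(c\sqrt{\ln c}\,\ln\ln c)$.
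\end{proof}
\begin{example}
For $C=100$ and $\lambda=1/2$, the quadratic cost needs $N>2500$, whereas Theorem~\ref{thm.staircase} with $c=7$ gives a design with $N=32$. Note also that by \eqref{eq.nearpower} the staircase cost differs from a power function only by a factor $1+O(1/c)$. This small change removes the factor $\ln c$ from the horizon.
\end{example}
It remains to show that no design improves on the constant $13/3$. We need an elementary inequality.
\begin{lemma} \label{lem.elementary}
Let $m\geq1$, $e\geq0$, $0\leq\zeta\leq Z<\frac43-e$ and $\psi(y)=(1+em)y+(y-1)_+$. If $m\leq\psi(\zeta)$, then $\psi(Z)+(Z-\zeta)m<2$.
\end{lemma}
\begin{proof}
The expression to be bounded is
\begin{equation*}
\Gamma=Z+(Z-1)_++m(Ze+Z-\zeta).
\end{equation*}
It is strictly increasing in $Z$, so it suffices to prove $\Gamma\leq2$ for $Z=\frac43-e$. Then $Ze\leq\frac49$.

If $\zeta\leq1$, then $\zeta\geq1/(e+1/m)\geq2-e-1/m$. Hence $(Z-\zeta)m\leq1-\frac23m$ and
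\begin{align*}
\Gamma&\leq Z+(Z-1)_++1-m(\tfrac23-Ze)\\
&\leq Z+(Z-1)_++\tfrac13+Ze .
\end{align*}
This is at most $\frac{16}{9}$ if $Z\leq1$, and equals $2-(2-Z)e\leq2$ otherwise.

If $\zeta=1+w>1$, then $e<\frac13$, and $m\leq\psi(\zeta)$ gives $m(1-\frac43e)\leq1+2w$. Put $D=Ze+Z-1$. Then $w\leq D\leq\frac{1+e}{3}\leq\frac12$, so $(1+2w)(D-w)\leq D$. It follows that
\begin{equation*}
\Gamma=\tfrac53-2e+m(D-w)\leq\tfrac53-2e+\frac{1+e}{3-4e}\leq2 ,
\end{equation*}
because $(\frac13+2e)(3-4e)\geq1+e$ for $e\leq\frac13$.
\end{proof}
\begin{theorem} \label{thm.sharp}
For every $K<13/3$ there is $c_0$ such that $N^*(\beta,\kappa)>Kc$ for all $\kappa\in\cKi$ and all exponential bounds \eqref{eq.exp} with $c\geq c_0$.
\end{theorem}
\begin{proof}
We may assume $K>4$. Suppose that there is a sequence of exponential bounds with $c\to\infty$ and of stabilizing designs with $M\leq Kc$. We show that the rescaled costs converge to a staircase, and that its steps must grow geometrically towards the target. This will contradict the normalization made in Step 1.

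\textbf{Step 1} Put $h=1/c$, $s=C^t$ and $Q_c(t)=q(C^t)$. We regard $G_j$ and $T_j$ as functions of $t$. Then \eqref{eq.chain} reads
\begin{equation} \label{eq.logchain}
\sum_{k=0}^{j-1}Q_c(t_k)\leq G_j(t_j)=\sum_{n=1}^jQ_c(t_j+1-nh).
\end{equation}
This is invariant under translations of $t$ and under increasing affine changes of the values of $Q_c$. The function $Q_c(t)-Q_c(t-1)$ is continuous and positive, and tends to $0$ as $t\to-\infty$. It therefore attains its maximum over $(-\infty,0]$. Moving a maximizer to the origin, we can normalize such that
\begin{equation} \label{eq.normal}
\begin{gathered}
Q_c(0)=0,\qquad Q_c(-1)=-1,\\
Q_c(t)-Q_c(t-1)\leq1\quad\forall t\leq0 .
\end{gathered}
\end{equation}
By \eqref{eq.constant}, for each $t$ there is $j\in(c,M]$ for which the sum of $Q_c(t+1-nh)-Q_c(t)$ over $1\leq n\leq j$ is negative. The first $\lfloor c/2\rfloor$ terms are at least $Q_c(t+\frac12)-Q_c(t)$, and the others are at least $Q_c(t-4)-Q_c(t)$. For large $c$ and all $t$, we get
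\begin{equation} \label{eq.growth}
Q_c(t+\tfrac12)-Q_c(t)\leq9\big(Q_c(t)-Q_c(t-4)\big).
\end{equation}
By \eqref{eq.normal} and \eqref{eq.growth}, the functions $Q_c$ are uniformly bounded on compact sets. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $Q_\infty$. It again satisfies \eqref{eq.normal} and \eqref{eq.growth}.

Let $Q$ be the left-continuous version of $Q_\infty$ and $\mu$ its Stieltjes measure. If $Q_\infty$ were constant on a left half-line, then it would be constant by \eqref{eq.growth}, contrary to \eqref{eq.normal}. Hence $\supp\mu$ is unbounded below. Define the open set
\begin{equation*}
\Omega=\{t \mid \mu((t,t+1))>0\}=\supp\mu+(-1,0).
\end{equation*}

\textbf{Step 2} Call a nondecreasing function $t:[0,K]\to\mathbb{R}$ a \emph{path} if it equals a constant $a\in\Omega$ on $[0,1]$ and $[a,t(K)-1)\subseteq\Omega$. Its \emph{slack} is
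\begin{equation*}
\Delta(v)=\int_{t(v)+1-v}^{t(v)+1}Q(y)\,dy-\int_0^vQ(t(w))\,dw .
\end{equation*}
Claim: No path satisfies $\inf_{1\leq v\leq K}\Delta(v)>0$.

Proof of claim: From such a path we construct, for large $c$, a chain with $t_0>t_M$. Let $\xi>0$ be so small that $[a-\xi,a]\subseteq\Omega$, and put $\omega=\max\{a,t(K)-1\}-\xi/2$. Then $I=[a-\xi,\omega]$ is a compact subset of $\Omega$. For each $y\in I$ there are $y<y'<y''<y+1$ with $Q_\infty(y')<Q_\infty(y'')$. By compactness and monotonicity, every sufficiently small $\delta\in(0,1)$ satisfies
\begin{equation} \label{eq.nogap}
Q_c(y+1-\delta)-Q_c(y)\geq\delta\qquad\forall y\in I
\end{equation}
for all large $c$. Let $J=\lfloor\delta c\rfloor$ and define
\begin{align*}
t_j&=t(jh)-\xi &&(J\leq j\leq M),\\
t_{j-1}&=T_j(t_j) &&(1\leq j\leq J).
\end{align*}
For $j\leq c$ we have $G_j\geq Q_c+G_{j-1}$, so $a-\xi=t_J\leq\dots\leq t_1$. Suppose that $t_1\leq\omega$. Then the averages $g_j=G_j(t_j)/j$, $1\leq j\leq J$, are bounded independently of $c$. For $2\leq j\leq J$ they satisfy $jg_j=Q_c(t_{j-1})+(j-1)g_{j-1}$ and $g_{j-1}\geq Q_c(t_{j-1}+1-\delta)$. By \eqref{eq.nogap},
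\begin{equation*}
g_{j-1}-g_j=\frac{g_{j-1}-Q_c(t_{j-1})}{j}\geq\frac{\delta}{j}.
\end{equation*}
This is impossible for large $c$, since the harmonic series diverges. Hence $t_1>\omega$, and for large $c$
\begin{equation*}
t_0=t_1+1-h>t(K)-\xi\geq t_M .
\end{equation*}

We now verify \eqref{eq.logchain}. For $j\leq J$ it holds with equality. For $J<j\leq c$, passing from $j-1$ to $j$ adds $Q_c(a-\xi)$ on the left and the no smaller term $Q_c(a-\xi+1-jh)$ on the right. Finally, let $c<j\leq M$ and $v=jh$, and multiply \eqref{eq.logchain} by $h$. The right side becomes
\begin{equation*}
\int_{t(v)+1-v}^{t(v)+1}Q(y)\,dy+O(\xi)+o(1).
\end{equation*}
On the left, the terms with $k<J$ contribute $hG_J(t_J)=O(\delta)$. The others form a lower Riemann sum of the nondecreasing function $Q_c(t(\cdot)-\xi)$. This function converges boundedly to $Q_\infty(t(\cdot)-\xi)\leq Q(t(\cdot))$. The right side minus the left side is therefore at least $\Delta(v)-O(\xi)-O(\delta)-o(1)$, uniformly in $j$. Choosing first $\xi$ small, then $\delta$ small and then $c$ large, we obtain a chain. This contradicts Lemma~\ref{lem.chain} and proves the claim.

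\textbf{Step 3} If $[a,a+K]\subseteq\Omega$, then the path $t(v)=a+(v-1)_+$ has, for $v\geq1$, the slack
\begin{equation*}
\Delta(v)=\int_{t(v)}^{t(v)+1}Q-Q(a)\geq\int_a^{a+1}Q-Q(a)>0 .
\end{equation*}
By Step 2, all components of $\Omega$ thus have length at most $K$. They have the form $(y_i^--1,y_i^+)$, where $y_i^-\leq y_i^+$ lie in $\supp\mu$ and $y_i^-\geq y_{i-1}^++1$. The index $i$ runs through an interval of integers that is unbounded below. The measure $\mu$ is concentrated on the intervals $[y_i^-,y_i^+]$. Their masses $m_i$ are positive, and by \eqref{eq.normal} they remain bounded as $i\to-\infty$. Put
\begin{align*}
e_i&=y_i^+-y_{i-1}^+-1\geq0,\\
A_i&=\int_1^2\big(Q(y_i^++y)-Q(y_i^-)\big)\,dy\geq m_i .
\end{align*}
Fix $i$ and write $m,e,A,y^-$ for $m_i,e_i,A_i,y_i^-$. Translate the argument and the values of $Q$ such that $y_{i-1}^+=0$ and $Q=0$ on $(0,y^-]$. Then $1\leq y^-\leq1+e$. Moreover, $Q>0$ on $(y^-,\infty)$ and $Q=m$ on $(1+e,2+e]$. Define
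\begin{equation*}
B=\int_e^{1+e}Q,\qquad P(y)=-\int_{-y}^0Q\quad(y\geq0),
\end{equation*}
and $Z=(K-3-e)_+$. We have $0\leq B\leq\int_1^{1+e}Q\leq em$, and $P$ is convex with $P(0)=0$.

\textbf{Step 4} Claim: If $0\leq\zeta\leq Z$ and $P(\zeta)+\zeta B<m$, then
\begin{equation} \label{eq.A}
A\leq P(Z)+\zeta B+(Z-\zeta)m .
\end{equation}
Proof of claim: Define $\tilde t$ on $[0,3+e+Z]\supseteq[0,K]$ in three pieces,
\begin{align*}
&\tilde t(v)=v-1 &&(0\leq v\leq1+e),\\
&\tilde t\big(1+e+w(1+\zeta)\big)=e+w &&(0<w\leq1),\\
&\tilde t(v)=2+e &&(v>2+e+\zeta).
\end{align*}
Let $a=y^--\frac12$ and $t=\max\{\tilde t,a\}$. The restriction of $t$ to $[0,K]$ is a path. For $v\geq1$ we have $\int_0^vQ(t(w))\,dw=\int_1^vQ(\tilde t(w))\,dw$. Let $\tilde\Delta(v)$ be the slack of $t$ with $\tilde t(v)$ in place of $t(v)$ in the limits of the first integral. On the first piece, for $v\geq1$, we have $\tilde\Delta(v)=\int_{v-1}^vQ$. On the second piece, convexity of $P$ and monotonicity of $Q$ give
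\begin{align*}
\tilde\Delta(v)&=\int_{e+w}^{1+e+w}Q-P(w\zeta)-\zeta\int_e^{e+w}Q\\
&\geq w\big(m-P(\zeta)-\zeta B\big)>0 .
\end{align*}
So on $[1,2+e+\zeta]$ we have $\tilde\Delta\geq0$, and $\Delta=\tilde\Delta>0$ wherever $\tilde t\geq a$. Where $\tilde t<a$, we have
\begin{equation*}
\Delta(v)-\tilde\Delta(v)=\int_{\tilde t(v)}^a\big(Q(y+1)-Q(y+1-v)\big)\,dy>0,
\end{equation*}
since the integrand is nonnegative, and positive for $y>y^--1$. By continuity, $\Delta$ has a positive minimum on $[1,2+e+\zeta]$. On the third piece, $\Delta'(v)=Q(3+e-v)-m\leq0$ almost everywhere, and
\begin{equation*}
\Delta(3+e+Z)=A-P(Z)-\zeta B-(Z-\zeta)m .
\end{equation*}
By Step 2 this value cannot be positive, which proves the claim.

If $P(Z)+ZB<m$, then \eqref{eq.A} with $\zeta=Z$ gives $A<m$, which is false. Hence $Z=K-3-e>0$, and there is a least $\zeta\in(0,Z]$ with $P(\zeta)+\zeta B=m$. Passing to the limit in \eqref{eq.A}, we get for this $\zeta$
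\begin{equation} \label{eq.two}
\begin{split}
m&=P(\zeta)+\zeta B,\\
A&\leq P(Z)+ZB+(Z-\zeta)m .
\end{split}
\end{equation}

\textbf{Step 5} Let $W_i=\min\{m_i,A_i/2\}>0$. Claim:
\begin{equation} \label{eq.decay}
W_i\leq\sqrt{\tfrac34(K-3)}\ \max\{W_{i-1},W_{i-2}\}.
\end{equation}
The factor is less than $1$. So \eqref{eq.decay} makes $W_i\leq m_i$ unbounded as $i\to-\infty$, which contradicts Step 3 and finishes the proof.

Proof of claim: Scale $Q$ such that the maximum in \eqref{eq.decay} is $1$. Write $m'=m_{i-1}$, $m''=m_{i-2}$ and $e'=e_{i-1}$. The function $m-Q$ is nonnegative up to $1+e$ and nonpositive afterwards. Hence
\begin{equation*}
\int_1^2(m-Q)\leq\int_1^{1+e}(m-Q)\leq em-B .
\end{equation*}
As $A_{i-1}=m'+\int_1^2Q$, we obtain $A_{i-1}\geq m'+(1-e)m+B$. The same argument for the preceding index gives $A_{i-2}\geq m''+(1-e')m'$. Therefore
\begin{align}
m'\leq1\quad&\text{or}\quad m'+B\leq2-m+em, \label{eq.alt1}\\
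m''\leq1\quad&\text{or}\quad m''\leq2-m'+e'm'. \label{eq.alt2}
\end{align}

Put $\bar m=\max\{m',1\}$. We first show that
\begin{equation} \label{eq.P}
P(y)\leq\bar m y+(y-1)_+\qquad(0\leq y\leq\tfrac43).
\end{equation}
Let $w=y-1\leq\frac13$. Since $y_{i-2}^+=-1-e'$ and $y_{i-3}^+\leq-2$, we have $P(y)\leq m'y+m''(w-e')_+$. This gives \eqref{eq.P} if $m''\leq1$ or $w\leq e'$. Otherwise $e'<w$, and the second inequality in \eqref{eq.alt2} holds. If $m'\geq1$, then it yields
\begin{equation*}
m''(w-e')\leq(1+e')(w-e')\leq w .
\end{equation*}
If $m'<1$, then it yields $m''(w-e')\leq(2-m')w$, and so $P(y)\leq m'+2w\leq y+w$. Thus \eqref{eq.P} holds in all cases.

Now let $\vartheta=\min\{W_i,1\}$ and $\hat m=m/\vartheta\geq1$. By \eqref{eq.alt1}, $B\leq em$ and $m\geq\vartheta$,
\begin{equation*}
\bar m+B\leq2-\vartheta+em\leq(1+e\hat m)/\vartheta .
\end{equation*}
Put $\psi(y)=(1+e\hat m)y+(y-1)_+$. This function is convex with $\psi(0)=0$, so \eqref{eq.P} implies
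\begin{equation*}
P(y)+yB\leq\psi(y/\vartheta)\leq\vartheta\,\psi(y/\vartheta^2)\qquad(0\leq y\leq Z).
\end{equation*}
Let $\hat\zeta=\zeta/\vartheta^2$ and $\hat Z=Z/\vartheta^2$. Dividing \eqref{eq.two} by $\vartheta$ and using $A\geq2\vartheta$, we find
\begin{equation*}
\hat m\leq\psi(\hat\zeta),\qquad 2\leq\psi(\hat Z)+(\hat Z-\hat\zeta)\hat m .
\end{equation*}
By Lemma~\ref{lem.elementary}, this forces $\hat Z\geq\frac43-e$. Hence
\begin{equation*}
\vartheta^2\leq\frac{K-3-e}{4/3-e}\leq\tfrac34(K-3)<1 .
\end{equation*}
In particular $\vartheta=W_i$, and \eqref{eq.decay} follows.
\end{proof}
Combining Theorem~\ref{thm.sharp} with Theorem~\ref{thm.staircase}, applied to $\lceil c\rceil$, we obtain the minimal horizon to leading order.
\begin{corollary} \label{cor.sharp}
For the exponential bound \eqref{eq.exp} we have $N^*(\beta,\kappa)\leq\frac{13}{3}c+6$. Moreover, uniformly in $\lambda$ and $\kappa$,
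\begin{equation*}
\lim_{c\to\infty}\frac{N^*(\beta,\kappa)}{c}=\frac{13}{3}.
\end{equation*}
\end{corollary}

\section{CONCLUSION} \label{sec.conclusion}
Among the designs of Definition~\ref{def.design}, one that stabilizes all systems with a given controllability bound exists exactly when the recovery time is finite. For exponential bounds, a staircase cost has the shortest possible horizon to leading order, while power functions and convex functions lose an unbounded factor for fixed $\lambda$. The lower bounds are worst-case statements over systems with arbitrary state spaces. A particular system may admit a shorter horizon, especially if its model is used in the design of the cost.

Several questions remain open. For nonexponential bounds, we do not know whether the lower bound $\sqrt{2\tau}$ can be improved to a linear one. We have not treated costs that are nonmonotone in the state measure. It would also be useful to know how much longer the horizon must be if the closed-loop overshoot is prescribed.

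\end{document}
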